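# Normalizing Mention Hypergraphs without Spurious Structures: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the normalization term of hypergraph models for overlapping and discontiguous entities, which is a sum over all unions of paths in a directed acyclic graph. The inside algorithm adds spurious structures to this sum, and the known exact method is exponential in the width of the graph. For weights that factor over nodes and arcs, we locate a sharp threshold. Suppose that at every node the ways of entering it have total weight at least 1, and so do the ways of leaving it. Then the normalization term and the marginals can be approximated in randomized polynomial time, on every graph. If 1 is replaced by any smaller constant, approximation is NP-hard. The algorithm combines a new identity with the recent approximation scheme for perfect matchings. Arbitrary arc scores can be moved to the tractable side by changing only the price of overlap, and the resulting model can be decoded exactly. We also give a deterministic approximation scheme for the number of canonical encodings, which underlies model ambiguity and is #P-hard to compute exactly.

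## 1 Introduction

Entities in clinical and biomedical text often overlap, and many consist of several separated pieces. Mention hypergraphs handle such entities by representing each one as a path, and a set of entities as the union of their paths (Lu and Roth, 2015; Muis and Lu, 2016). Two basic tasks require summing over all such unions: 1) training, where the weighted sum is the normalization term, and 2) measuring *model ambiguity*, where the unweighted sum is the number of canonical encodings.

```
s ──► severe ──► chest ──► pain ──► episodes ──► t
│                  ▲         │                   ▲
└──────────────────┘         └───────────────────┘
```

*Figure 1: Four candidate entities that share the words "chest pain".*

The inside algorithm does not compute this sum. In Figure 1, a nonempty union chooses a nonempty set of starts and a nonempty set of ends, so there are $1+3\cdot3=10$ unions. The inside algorithm lets each start choose its own ends, and returns $(1+3)^2=16$. The extra terms are called *spurious structures* (Muis and Lu, 2017).

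Muis and Lu (2016) obtain the correct count by using sets of nodes as states. For entities with $k$ components, this takes $2^{2k-1}$ states per word. That is affordable for $k=3$. However, the natural way to reduce ambiguity is to use more nodes per word, and each new node doubles the number of states.

We ask when the true sum can be handled in polynomial time on an arbitrary graph. We assume throughout that weights factor over nodes and arcs. Our contributions are the following:

- We give a local condition under which the normalization term and all marginals have a fully polynomial randomized approximation scheme (Theorem 4.2). Weakening the condition by any constant factor makes approximation NP-hard (Theorem 4.5).
- We give a model with unconstrained arc scores that always meets the condition and can be decoded exactly. It keeps the weights of outputs whose paths share no inner node, and it can concentrate on any encoding (Theorems 3.1 and 4.3).
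- We show that the number of canonical encodings of any graph has a deterministic approximation scheme, although exact counting is #P-hard. The relative ambiguity of two finite-state models has such a scheme too (Theorems 5.1 and 5.2).

Theorem 4.2 uses the approximation scheme for perfect matchings of OpenAI (2026). The other theorems do not depend on it.

## 2 Related Work

Lu and Roth (2015) introduced mention hypergraphs for overlapping entities. Muis and Lu (2016) extended them to discontiguous entities, defined model ambiguity, and counted encodings with a transfer matrix. Muis and Lu (2017) proved that spurious structures inflate the normalization term. They removed them with a multigraph model, whose extension to discontiguous entities has the transitions of that transfer matrix. Later models obtain exact inference by changing the representation, for contiguous entities (Wang and Lu, 2018) or for a restricted family of discontiguous ones (Corro, 2024).

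Unions of source–sink paths are also the faces of a flow polytope (Hille, 2003). Andresen and Kjeldsen (1976) and Dugan (2024) counted them by inclusion–exclusion for the complete acyclic graph. To our knowledge, no polynomial-time approximation scheme was known for general graphs, even with unit weights. If every node must be used, the problem becomes that of counting edge covers, for which Lin et al. (2014) gave such a scheme.

Our tools come from the Ising model. Its expansion into even subgraphs is classical. Fisher (1966) related the expansion to perfect matchings, and Jerrum and Sinclair (1993) used it for approximation. Goldberg and Jerrum (2008) and McQuillan (2013) treated couplings of negative sign. The interpolation method of Barvinok (2016) and Patel and Regts (2017) was combined with the theorem of Lee and Yang (1952) by Liu et al. (2019).

The closest work in technique is that of Guo et al. (2019). They change basis and then locate zeros, for constraints that are symmetric in the edges at a vertex. Our constraint distinguishes incoming from outgoing arcs, and its weights vary across the graph. The new step is Theorem 4.1, which identifies the Ising model behind a mention hypergraph and shows exactly when its expansion is nonnegative.

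## 3 Models

### 3.1 Hypergraph Model

Let $G$ be a directed acyclic graph with source $s$, sink $t$, inner nodes $V$ and arcs $E$. Parallel arcs are allowed, and every node and arc lies on an $s$–$t$ path. These paths are the candidate entities.

An *encoding* is a union of $s$–$t$ paths, possibly empty. Equivalently, it is a set $H\subseteq E$ in which each inner node has an incoming arc if and only if it has an outgoing arc. We write $V(H)$ for the inner nodes that it uses. The arcs of $H$ that leave a node form the hyperedge chosen at that node.

Each arc has a weight $\lambda_e$ and each inner node a weight $w_v$. These are positive rationals written in binary. We define

$$\omega(H)=\prod_{e\in H}\lambda_e\prod_{v\in V(H)}w_v,\qquad Z=\sum_{H\text{ an encoding}}\omega(H).$$

The model gives $H$ the probability $\omega(H)/Z$. The *marginal* of an arc or node is the probability that it is used. The marginals are the derivatives of $\log Z$ with respect to the log-weights, so they give the gradient needed in training.

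The weight of a hyperedge is thus a node weight times a product of arc weights. For a node with at most two children, all positive hyperedge weights have this form. For more children it is a restriction.

For one entity type and at most $k$ components, the SHARED model of Muis and Lu (2016) is the following graph. It has a node $(j,l)$ for each word $j$ and level $l\in\{0,\dots,2k-2\}$. Even levels are the **B**-nodes and odd levels are the **O**-nodes. Its arcs are

$$s\to(j,0),\qquad (j,l)\to(j+1,l),\qquad (j,l)\to(j+1,l+1),\qquad (j,l)\to t\ \ (l\text{ even}).$$

Nodes on no $s$–$t$ path are removed.

### 3.2 Conditions on the Weights

Each inner node has two *ports*, one for its incoming arcs and one for its outgoing arcs. Let $E(p)$ be the set of arcs at port $p$. The *gain* of a port $p$ of $v$ is the total weight of the ways of using it, including the node weight:

$$g_p=w_v\sum_{\emptyset\ne A\subseteq E(p)}\ \prod_{e\in A}\lambda_e=w_v\Big(\prod_{e\in E(p)}(1+\lambda_e)-1\Big).$$

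We consider three conditions, each imposed at every port $p$ of every inner node $v$:

- **SUM:** $g_p\ge1$.
- **MAX:** $w_v\lambda_e\ge1$ for some $e\in E(p)$.
- **MIN:** $w_v\lambda_e\ge1$ for all $e\in E(p)$.

MIN implies MAX, and MAX implies SUM. Increasing a weight preserves each condition. Unit weights satisfy all three.

### 3.3 Our Model

We now show how to meet these conditions without constraining the scores of individual entities. Take arbitrary positive arc scores $\varphi_e$, and score a path by their product. Let $\alpha_v$ be the best score of an $s$–$v$ path and $\beta_v$ the best score of a $v$–$t$ path, with $\alpha_s=\beta_t=1$. Two Viterbi passes compute these numbers. For arcs $e=(u,v)$ and inner nodes $v$, set

$$\lambda_e=\alpha_u\varphi_e\beta_v,\qquad w_v=\frac1{\alpha_v\beta_v}.$$

On a single path this is the familiar factorization into max-marginals (Wainwright et al., 2004). On a general encoding it gives

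$$\omega(H)=\prod_{e\in H}\varphi_e\prod_{v\in V(H)}\alpha_v^{\mathrm{out}_H(v)-1}\,\beta_v^{\mathrm{in}_H(v)-1},\tag{1}$$

where $\mathrm{in}_H$ and $\mathrm{out}_H$ are degrees in $H$. Each extra branch leaving a node is charged the score of a best prefix, and each extra branch entering it is charged that of a best suffix.

**Theorem 3.1.** *For every $\varphi$, these weights satisfy MAX, and $\omega(H)=\prod_{e\in H}\varphi_e$ whenever $H$ consists of paths with no inner node in common. For every encoding $H^*$ and every $\eta>0$, some $\varphi$ gives $H^*$ probability at least $1-\eta$.*

**Proof.** The best score of a path through $e$ is $\lambda_e$, and that of a path through $v$ is $1/w_v$. Hence $w_v\lambda_e\le1$ for every arc at $v$, with equality for the two arcs at $v$ of a best path through $v$. This gives MAX. The second claim follows from (1).

For the last claim, let $m=|E|$ and $K>1$. Put $\varphi_e=K$ on $H^*$ and $\varphi_e=K^{-m^2-1}$ elsewhere. Then $\alpha_v,\beta_v\ge1$ on $V(H^*)$. By (1), $\omega(H^*)\ge1$, and $\omega(H)\le\omega(H^*)/K$ for every encoding $H\subsetneq H^*$.

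Suppose instead that $H\not\subseteq H^*$. Choose $e_0\in H\setminus H^*$ with its head as late as possible in a topological order. This head is $t$ or lies in $V(H^*)$, since otherwise an arc of $H$ leaving it would be a later choice. Pair each node of $V(H)$ with one of its incoming arcs in $H$, using $e_0$ for its head if that is an inner node.

Now $\omega(H)$ is a product of at most $m$ factors of the form $w_v\lambda_e$ or $\lambda_e$, each at most $K^m$. Since $w_v\le1$ on $V(H^*)$, the factor containing $e_0$ is at most $\lambda_{e_0}\le K^{m-m^2-1}$. Thus $\omega(H)\le1/K$. It follows that $H^*$ has probability at least $1-2^m/K$. ∎

## 4 Training and Decoding

An *FPRAS* approximates a quantity within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. An *FPTAS* does so deterministically.

### 4.1 From Encodings to Even Subgraphs

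We build an undirected multigraph $\Gamma$. Its vertices are the ports and one more vertex $o$, which stands for both $s$ and $t$. Write

$$\rho_e=\sqrt{1+\lambda_e},\qquad r_v=\sqrt{1+1/w_v}.$$

There are three kinds of edges, and each edge $f$ carries a number $x_f$.

| Edge $f$ | Joins | $x_f$ | $1-x_f^2$ |
|---|---|---|---|
| arc $e$ | the ports at its ends, or $o$ | $1/\rho_e$ | $\lambda_e/(1+\lambda_e)$ |
| bridge of $v$ | the two ports of $v$ | $-1/r_v$ | $1/(1+w_v)$ |
| ground edge of a port $p$ of $v$ | $p$ and $o$ | $z_p=r_v\big/\prod_{e\in E(p)}\rho_e$ | $(g_p-1)/(g_p+w_v)$ |

*Table 1: The edges of $\Gamma$.*

By the last column, SUM holds exactly when all the numbers $\pi_f=(1-x_f)/2$ are probabilities. For a set $S$ of ports, let $\partial S$ be the set of edges with exactly one end in $S$. Call an edge set *even* if every vertex has even degree in it.

**Theorem 4.1.** *Let $C=\prod_vw_v\prod_e(1+\lambda_e)$. For all positive weights,*

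$$Z=C\sum_S\ \prod_{f\in\partial S}x_f,\tag{2}$$

*where $S$ ranges over all sets of ports. If SUM holds, and $F$ contains each edge $f$ of $\Gamma$ independently with probability $\pi_f$, then*

$$Z=4^{|V|}\,C\,\Pr[F\text{ is even}].\tag{3}$$

**Proof.** For an arbitrary $H\subseteq E$ and an inner node $v$, let $a$ and $b$ be the indicators that $H$ has no arc at the first and at the second port of $v$. The expression

$$ab+w_v(1-a)(1-b)=w_v\,(1-a-b+r_v^2\,ab)\tag{4}$$

equals $1$ if neither port is used, $w_v$ if both are, and $0$ otherwise. So $Z$ is the sum, over all $H\subseteq E$, of $\prod_{e\in H}\lambda_e$ times the product of (4) over all inner nodes.

Expand the right side of (4) at every node, and let $S$ be the set of ports whose indicators are selected. Arcs that touch $S$ must be absent, and every other arc sums to $\rho_e^2$. After division by $C$, the term of $S$ has the following factors:

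- An arc with $j=0,1,2$ ends in $S$ contributes $1,\rho_e^{-2},\rho_e^{-2}$ respectively. This is $\rho_e^{-j}$, times $1/\rho_e$ when $j=1$.
- A node with $j=0,1,2$ ports in $S$ contributes $1,-1,r_v^2$ respectively. This is $r_v^{\,j}$, times $-1/r_v$ when $j=1$.

The powers $\rho_e^{-j}$ and $r_v^{\,j}$ multiply to $\prod_{p\in S}z_p$, which accounts for the ground edges in $\partial S$. The remaining factors account for its arcs and bridges. This proves (2).

Next put $\sigma_p=-1$ on $S$ and $\sigma_p=1$ at all other vertices, including $o$. An edge $f=\{p,p'\}$ contributes $(1-\pi_f)+\pi_f\sigma_p\sigma_{p'}$ to (2). Expand the product, and let $F$ be the set of edges at which the second term is chosen. Summing over the $4^{|V|}$ sign assignments cancels $F$ unless every port has even degree in $F$. In that case $o$ has even degree too. This proves (3). ∎

For example, take the path $s\to v\to t$ with unit weights. Then $C=4$ and $F$ is even with probability $1/8$, so (3) gives the correct value $Z=2$.

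### 4.2 Training

**Theorem 4.2.** *Under SUM, there is an FPRAS for $Z$ and for every marginal. Under MIN, one can also sample from the model within total variation distance $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

We use the following result: there is an FPRAS for the number of perfect matchings of an arbitrary finite simple graph (OpenAI, 2026; see also Liu and Meng, 2026).

**Proof.** All $\pi_f$ are less than 1. By (3), it suffices to approximate

$$\sum_{F\text{ even}}\ \prod_{f\in F}\tau_f,\qquad \tau_f=\frac{\pi_f}{1-\pi_f}\ge0.$$

Each $\tau_f$ is $(1-x_f^2)/(1+|x_f|)^2$ or its reciprocal, and $x_f^2$ is rational. We can therefore delete the edges with $\tau_f=0$ and approximate the other $\tau_f$ by rationals, with a relative error that is a small multiple of $\varepsilon/|E|$. Since all terms are nonnegative, the sum changes by a small multiple of $\varepsilon$ in relative terms.

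The reduction to perfect matchings is standard, and has three steps.

1. Replace each vertex of degree above three by a path of degree-three vertices, with new edges of weight 1. Every even set extends uniquely.
2. Replace each vertex by a triangle with edge weights $1/3$, together with a center joined to the three corners with weight 1. Attach the old edges to distinct corners. If zero or two old edges are used, the matchings of the remaining gadget vertices have total weight 1. Otherwise there are none. Our sum is now a weighted count of perfect matchings.
3. Clear denominators, which scales all perfect matchings equally. Replace an edge of integer weight $M$ by an acyclic graph of size $O(1+\log M)$ with exactly $M$ paths between its ends, subdividing to avoid parallel edges. Split each new node into an entry and an exit joined by an edge. The new vertices can be matched in $M$ ways that cover both ends, in one way that covers neither, and in no other way.

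This gives the FPRAS for $Z$.

Let $b$ be the input length. There are at most $2^b$ encodings, with weights between $2^{-b}$ and $2^b$. Multiply the weight of one arc or node by $K\ge2^{3b}/\varepsilon$, which preserves SUM. The new normalization term, divided by $K$, is within a factor $1+\varepsilon$ of the total weight of the encodings that use this arc or node. This gives the marginals.

To sample, we decide the arcs one at a time (Jerrum et al., 1986). This requires the weight of the encodings that contain a set $I$ and avoid a set $J$. Delete $J$ and everything that no longer lies on an $s$–$t$ path, which preserves MIN. If an arc of $I$ disappears, the weight is zero. Otherwise multiply the weights in $I$ by $K$, approximate the normalization term, and divide by $K^{|I|}$. ∎

### 4.3 Decoding

**Theorem 4.3.** *Under MAX, an encoding of maximum weight can be found in deterministic polynomial time.*

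**Proof.** First suppose that MAX holds with strict inequalities. Raise all weights to the power $L$, which preserves MAX and hence SUM. We take $L$-th roots in (3) and let $L\to\infty$. Both sides are finite sums of nonnegative terms, so the sums become maxima.

The larger of $\pi_f$ and $1-\pi_f$ lies in $[1/2,1]$, and their product is $(1-x_f^2)/4$. The smaller one is $1-\pi_f$ for a bridge and $\pi_f$ for any other edge. By Table 1, its $L$-th root tends to

- $\min(1,\lambda_e)$ for an arc $e$;
- $\min(1,1/w_v)$ for the bridge of $v$;
- $\min(1,\max_{e\in E(p)}\lambda_e)$ for the ground edge of $p$.

To see the last limit, let $m_p$ be the largest product of the weights of a nonempty subset of $E(p)$. Strictness gives $w_vm_p>1$. So the $L$-th roots of the numerator and denominator in Table 1 tend to $w_vm_p$ and $w_v\max(1,m_p)$, and their ratio is as stated. We obtain

$$\max_H\omega(H)=\prod_v\min(1,w_v)\prod_e\max(1,\lambda_e)\cdot\max_{F\text{ even}}\prod_{f\in F}\tau_f^*.\tag{5}$$

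Here $\tau_f^*$ is the limit listed above for arcs and ground edges, and is $\max(1,w_v)$ for the bridge of $v$. Both sides of (5) are continuous in the weights, so strictness can be dropped.

Apply steps 1 and 2 of the previous proof, with weight 1 on all gadget edges. The maximum in (5) becomes a maximum-weight perfect matching problem, which can be solved in polynomial time (Edmonds, 1965). Distinct products of the rational weights differ by a factor of at least $1+2^{-\mathrm{poly}(b)}$, so polynomially many bits of their logarithms suffice.

To recover an encoding, visit the arcs in turn and double each weight. The optimum doubles exactly when some currently optimal encoding contains the arc. Keep the change in that case, and undo it otherwise. The arcs whose weights remain doubled form an encoding that is optimal for the original weights. ∎

By Theorem 3.1, both the FPRAS and exact decoding apply to the model of Section 3.3, for all scores and on every graph.

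### 4.4 A Deterministic Algorithm

**Theorem 4.4.** *Fix $W>0$. Under MIN, with all $w_v\le W$, there is an FPTAS for $Z$. Moreover, all marginals can be computed within additive error $\varepsilon$ using $|E|\cdot\mathrm{poly}(1/\varepsilon)$ arithmetic operations. The polynomials depend on $W$.*

We use the theorem of Lee and Yang (1952): if $x_{ij}=x_{ji}\in[-1,1]$ and all $|u_i|<1$, then

$$\sum_S\ \prod_{i\in S}u_i\prod_{i\in S,\ j\notin S}x_{ij}\ne0.$$

**Proof.** *Reduction to degree three.* Replace each inner node $v$ by a binary tree that collects its incoming arcs, a central arc, and a binary tree that distributes its outgoing arcs. A port with one arc gets a single node. Give all new nodes weight $w_v$ and all new arcs weight $1/w_v$. An encoding through $v$ uses a uniquely determined subtree. That subtree has one more node than arcs, so its weight is $w_v$.

Next suppress every node with one incoming and one outgoing arc. The merged arc has weight $\lambda w\lambda'\ge\max(\lambda,\lambda')$. Both operations preserve $Z$, MIN and the bound $W$. The new graph has size $O(|E|)$, and every original marginal is the marginal of one of its arcs. Each inner node now has a *narrow* port with one arc and a *wide* port with two.

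*Absence of zeros.* At a node $v$, let $y_0$ indicate the use of the narrow arc, and $y_1,y_2$ that of the wide arcs. Define $Z(\zeta)$ by replacing the node factor (4) with

$$w_vy_0+\zeta\,(1-y_1)(1-y_2)\big(1-(1+w_v)y_0\big).\tag{6}$$

This is (4) with the indicator of the wide port multiplied by $\zeta$. Thus $Z(1)=Z$, and (2) holds for $Z(\zeta)$ with $z_p$ replaced by $\zeta z_p$ at wide ports. Also $Z(0)>0$.

Let $R=\sqrt{1+1/W}$. MIN gives $\rho_e\ge r_v\ge R$ for every arc $e$ at $v$. Hence $z_p\le1$ at narrow ports and $z_p\le1/R$ at wide ports. In the Lee–Yang theorem, let $u_p$ be the product of the $x_f$ on edges from $p$ to $o$, and let $x_{pp'}$ be the product on edges from $p$ to $p'$. For $|\zeta|<R$, all $|u_p|\le1$. Multiplying every $u_p$ by a constant $\theta\in(0,1)$ gives a polynomial in $\zeta$ with no zero in this disc. Letting $\theta\to1$, Hurwitz's theorem and $Z(0)>0$ show that

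$$Z(\zeta)\ne0\qquad\text{for }|\zeta|<R.\tag{7}$$

Since $Z(\zeta)$ has degree at most $|V|$, the $j$-th Taylor coefficient of $\log Z(\zeta)$ has absolute value at most $|V|R^{-j}$ for $j\ge1$. The coefficients up to order $d=O(\log(|V|/\varepsilon))$ therefore give $\log Z$ within $\varepsilon$.

*Computing the coefficients.* Expand (6), and let $U$ be the set of nodes at which the second term is chosen. Both terms are products of functions of single arcs, so the sum over $H$ factors over the arcs. It follows that

$$Z(\zeta)=Z(0)\sum_{U\subseteq V}\kappa(U)\,\zeta^{|U|}.$$

Here $\kappa(U)$ is a product of explicit factors, one for each arc touching $U$. Each factor depends on $U$ only through which ends of the arc lie in $U$.

For $A\subseteq V$, define the formal series

$$P_A=\sum_{U\subseteq A}\kappa(U)\zeta^{|U|},\qquad \Phi_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\log P_B.$$

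Möbius inversion gives $\log P_V=\sum_A\Phi_A$. If $A$ splits into two nonempty sets with no arc between them, then every $P_B$ factors accordingly, and $\Phi_A=0$. Moreover, $\Phi_A$ is divisible by $\zeta^{|A|}$. Indeed, if each node has its own variable, then $\Phi_A$ vanishes when the variable of any node of $A$ is zero.

So only connected sets of at most $d$ nodes affect the coefficients up to order $d$. Since degrees are at most three, each node lies in $2^{O(d)}$ such sets. They can be listed, and their series computed, with $2^{O(d)}$ operations per node on rationals of polynomial length. This gives the FPTAS.

*Marginals.* Let $\mu(\zeta)=\lambda_e\,\partial\log Z(\zeta)/\partial\lambda_e$, so that $\mu(1)$ is the marginal of $e$. Since $Z(\zeta)$ is affine in $\lambda_e$, multiplying $\lambda_e$ by $1+a$ multiplies $Z(\zeta)$ by $1+a\mu(\zeta)$. For every $a>0$, (7) still applies to the new weights. Hence $\mu(\zeta)$ is never a negative real for $|\zeta|<R$, and $h=\sqrt{1+\mu}$ is analytic with positive real part there.

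All terms of $Z(0)$ are nonnegative, so $\mu(0)\in[0,1]$. The Schwarz lemma now gives

$$|h(\zeta)|\le\sqrt2\,\frac{R+|\zeta|}{R-|\zeta|}.$$

By Cauchy's estimate on $|\zeta|=\sqrt R$, the $j$-th coefficient of $\mu$ is $O(R^{-j/2})$, with a constant depending only on $W$. Thus order $d=O(\log(2/\varepsilon))$ suffices. The weight $\lambda_e$ occurs only in one factor of $Z(0)$ and in those $\Phi_A$ for which $A$ contains an end of $e$. The cost per arc is therefore $2^{O(d)}$. ∎

At fixed accuracy, Theorem 4.4 gives the true marginals with the same linear dependence on graph size as the inside–outside algorithm.

### 4.5 Below the Threshold

**Theorem 4.5.** *Fix $\gamma\in(0,1)$. Approximating $Z$ within a factor $2^{|E|^{1-\gamma}}$ is NP-hard in each of the following cases:*

*(a) $G$ is a subgraph of a SHARED graph with $k$ part of the input, all node weights are 1, and all arc weights are at least $c$, for any fixed rational $c\in(0,1)$.*

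*(b) $G$ is arbitrary, all arcs have weight $\lambda$ and all inner nodes have weight $w$, for any fixed positive rationals with $\lambda w<1$.*

*In case (a), finding an encoding of maximum weight is also NP-hard.*

**Proof.** Direct the unit edges of the lattice $\{0,\dots,D\}^2$ rightward and upward, and let $q$ be their number. Given a set $T$ of lattice points, let $\ell^*$ be the least number of these arcs that connect the origin to all of $T$. Computing $\ell^*$ is NP-hard with $D$ in unary. This is the strong NP-hardness of the rectilinear Steiner arborescence problem (Shi and Su, 2005), which has an optimum on the grid lines through the given points (Rao et al., 1992).

In case (a) put $\lambda=c$ and $w=1$. In case (b) put $c=\lambda w$. Subdivide every lattice arc into $L$ arcs, with $L$ even, and join $s$ to the origin. Give these arcs weight $\lambda$ and all inner nodes weight $w$. Join each point of $T$ to $t$ by an exit arc of weight $K\ge c^{-Lq}$, and remove whatever lies on no $s$–$t$ path.

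There are $2^{O(q)}$ encodings. One that uses $\ell$ lattice arcs and $i$ exits has weight $c^{L\ell}K^i$, up to a factor $2^{O(q)}$. The implied constants do not depend on $L$ or $K$. By the choice of $K$, both $Z$ and $\max_H\omega(H)$ are within a factor $2^{O(q)}$ of

$$c^{L\ell^*}K^{|T|}.$$

If $L$ is a large enough constant multiple of $q$, then either quantity, known within a factor 2, determines $\ell^*$.

For (a), map the point $(x,y)$ of the subdivided lattice, in integer coordinates, to word $1+x+y$ and level $y$. Since $L$ is even, all exits leave even levels, and we have a subgraph of a SHARED graph. For (b), replace each exit by $j$ parallel arcs of weight $\lambda$. They contribute to $Z$ as one arc of weight $K=(1+\lambda)^j-1$, and $j=O(Lq)$ suffices.

Finally, if this graph has $m$ arcs, take $a=\lceil m^{1/\gamma}\rceil$ copies that share only $s$ and $t$. In case (a), place them on disjoint words. The new normalization term is $Z^a$. An approximation within $2^{(am)^{1-\gamma}}$ gives $Z$ within a factor 2. ∎

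Part (a) shows that the constant 1 cannot be lowered in SUM, MAX or MIN, unless NP = RP. For uniform weights, Theorem 4.4 and part (b) give a complete classification: there is an FPTAS if $\lambda w\ge1$, and approximation is NP-hard if $\lambda w<1$.

## 5 Model Ambiguity

The number of canonical encodings of a hypergraph model is $Z$ with unit weights. This case lies exactly on the boundary $\lambda w=1$.

**Theorem 5.1.** *The number of encodings of an arbitrary graph $G$ has an FPTAS. Computing it exactly is #P-hard.*

**Proof.** The first claim is Theorem 4.4 with $W=1$.

For the second, take a bipartite graph with $n$ vertices on each side and no isolated vertex. Direct its edges from left to right, join $s$ to every left vertex, and join every right vertex to $t$. Give the middle arcs weight $y$, the other arcs weight $x$, and the nodes weight 1. Then

$$Z=\sum_F x^{\mathrm{cov}(F)}y^{|F|},$$

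where $F$ ranges over the edge sets of the bipartite graph and $\mathrm{cov}(F)$ is the number of vertices covered by $F$.

A bundle of $j$ parallel unit-weight arcs acts as one arc of weight $2^j-1$. Exact unweighted counts therefore give $Z$ on a grid of values $(x,y)$ large enough for interpolation. The coefficient of $x^{2n}y^n$ is the number of perfect matchings, which is #P-hard to compute (Valiant, 1979). ∎

The same theorem counts the faces of the polytope of unit $s$–$t$ flows in any acyclic graph. The face corresponding to $H$ has dimension $|H|-|V(H)|-1$ (Hille, 2003). Taking $\lambda=x$ and $w=1/x$ in Theorem 4.4 thus gives an FPTAS for the face polynomial $\sum_Fx^{\dim F+1}$ at every fixed rational $x>0$.

We now turn to comparing models. A *finite-state model* has $q\ge1$ states, a set of transitions, and sets of start and end states. We assume that every state is reachable from a start state and can reach an end state. Its graph on $n$ words has a copy of each state at each word, with transitions between consecutive words. At every word, $s$ is joined to the start states, and the end states are joined to $t$. Nodes on no $s$–$t$ path are removed. SHARED and its variant SPLIT have this form.

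Let $\mathcal M(n)$ be the number of encodings on $n$ words. Muis and Lu (2016) define the relative ambiguity of two models as

$$\mathcal A_r(M_1,M_2)=\lim_{n\to\infty}\frac{\log\sum_{i\le n}\mathcal M_2(i)}{\log\sum_{i\le n}\mathcal M_1(i)}.$$

They obtain the growth rates of their hypergraph models from transfer matrices with $2^q$ rows.

**Theorem 5.2.** *There is an FPTAS for $\mathcal A_r(M_1,M_2)$, with the two finite-state models given as input.*

**Proof.** Placing encodings side by side shows that $\mathcal M(n+n')\ge\mathcal M(n)\mathcal M(n')$. By Fekete's lemma, $h=\lim n^{-1}\log\mathcal M(n)$ exists and $\log\mathcal M(n)\le nh$. There is an entity of length at most $q$, so $\mathcal M(q)\ge2$ and $h>0$. Consequently $\mathcal A_r=h_2/h_1$.

Restrict an encoding to the arcs that touch a block of $n$ consecutive words. An arc entering the block can be preceded by a path from $s$ that uses at most $q$ earlier words. An arc leaving it can likewise be continued to $t$. This extends the restriction to an encoding on $n+2q$ words, without adding any arc that touches the block. So there are at most $\mathcal M(n+2q)$ possible restrictions.

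It follows that $\mathcal M(an)\le\mathcal M(n+2q)^a$ for every $a$, and hence $nh\le\log\mathcal M(n+2q)$. For $n>2q$ we therefore have

$$(n-2q)\,h\le\log\mathcal M(n)\le nh.$$

Applying Theorem 5.1 with $n=O(q/\varepsilon)$ gives $h$ within relative error $\varepsilon$. Doing so for both models gives their ratio. ∎

## 6 Conclusions and Future Work

For weights that factor over nodes and arcs, we showed that removing spurious structures need not take time exponential in the width of a mention hypergraph. The true normalization term can be approximated on every graph when all gains are at least 1, and no smaller constant suffices unless NP = RP. The tractable side includes the count behind model ambiguity, as well as a model with unconstrained arc scores and exact decoding.

Our results are theoretical, and the polynomials in the approximation schemes are large. For small fixed $k$, the exact transfer matrix remains the better method. We leave open arbitrary features on hyperedges with three or more children, sampling under SUM alone, and the effect of the overlap prices in (1) on recognition accuracy.
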